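# Minimum time connection between non-equilibrium steady states with many modes: a positive-real criterion for the Brownian gyrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which shortcuts between non-equilibrium steady states of the Brownian gyrator survive when its two normal modes are replaced by $d\gg1$ modes. The mode directions are fixed, each mode has its own non-negative stiffness as a control, and the baths correlate the noises of every pair of modes. We consider non-degenerate target spectra that regularly fill a fixed positive band, with initial stiffnesses given by a continuous positive function $\phi$ of the target ones. Under any fixed stiffness cap lying above both bands, the minimum connection time stays bounded as $d\to\infty$ if $\phi$ is positive-real, i.e. extends to a holomorphic self-map of the right half-plane. Otherwise it grows linearly with $d$. Without a cap, the target is always reached in less than its relaxation time, but the saving is a finite fraction of that time in the first case and exponentially small in the second. For narrow bands and no cap, positive-real connections are asymptotically as fast as in equilibrium. In a harmonic chain heated at one end, with capped mode-by-mode control, the pinning can be weakened in a time independent of the length, whereas strengthening it takes a time proportional to the length.

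## I. Introduction

A time-dependent driving can bring a stochastic system exactly to a steady state that free relaxation would only approach. Such shortcuts are well understood between equilibrium states [1]. Between non-equilibrium steady states (NESSs), they have mostly been worked out for a few degrees of freedom [2–4].

The Brownian gyrator [5] is the standard example. It is an overdamped particle in a two-dimensional harmonic trap, with a different bath for each coordinate. Baldassarri, Puglisi and Sesta [6] connected its NESSs using all three entries of the stiffness matrix. Patrón, Plata and Prados [7] posed the minimum-time problem when only the stiffnesses $k\pm u$ of two fixed normal modes are controlled and the trap is never repulsive. They analysed protocols with up to three bangs and found a much richer landscape than in equilibrium. The reason is that two controls must steer three moments, since unequal temperatures correlate the modes.

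Here we ask what remains of these shortcuts for $d$ modes, keeping one control per mode. In equilibrium the question is trivial, because the modes are independent. Out of equilibrium, $d$ controls must steer $d(d+1)/2$ moments.

To our knowledge, this question has not been addressed. Minimum times are known to increase with dimension when the only control is a common temperature [8], which is a linear control problem between equilibrium states. Results on covariance steering in arbitrary dimension [9–11] use full feedback or stiffness matrices, which can act directly on the correlations. Neither setting covers the restriction of Ref. [7].

One might expect every non-trivial connection to become slow as $d$ grows. We show that an infinite-dimensional family stays fast, and we identify it exactly for regular spectra in a fixed band. The initial spectrum has to be a *positive-real function* of the target spectrum, in the sense of passive circuit theory [12]. Equivalently, the entrywise ratio of the target and initial mode covariances has to be positive semidefinite. Along the way we determine, for each finite $d$ and up to a factor independent of $d$, how much an uncapped protocol can save with respect to the relaxation time.

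Our tools are classical results of function theory, which we state where they are used. Pick matrices have been related to stationary covariances by Georgiou [13], in the different problem of characterising input spectra. The link between kernel inequalities and weighted composition operators, which underlies Sec. VI A, is also well known; see for instance Ref. [14].

Section II introduces the model and Sec. III derives two speed limits. The main results are stated in Sec. IV. Protocols are constructed in Sec. V. Section VI establishes the dependence on $d$ and treats the harmonic chain, and Sec. VII concludes. The two longer proofs are given in the appendices.

## II. Model

Consider $d$ overdamped coordinates $\mathbf r$, coupled to independent baths at constant temperatures $T_1,\dots,T_d$, in the potential

$$U=\tfrac12\mathbf r^{\mathsf T}\mathbb K(t)\mathbf r,\qquad \mathbb K(t)=\mathbb O^{\mathsf T}\operatorname{diag}(\omega_1(t),\dots,\omega_d(t))\,\mathbb O .$$

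The orthogonal matrix $\mathbb O$ is fixed. The friction coefficient and Boltzmann's constant are set to one. The states of interest are centred Gaussians, and the normal modes $\mathbf q=\mathbb O\mathbf r$ obey

$$\frac{d}{dt}\langle q_jq_l\rangle=-(\omega_j+\omega_l)\langle q_jq_l\rangle+2\tilde T_{jl},\qquad \tilde T=\mathbb O\operatorname{diag}(T_1,\dots,T_d)\,\mathbb O^{\mathsf T}.$$

We assume throughout that $\tilde T_{jl}\neq0$ for all $j,l$, as is generically the case. The scaled moments $Z_{jl}=\langle q_jq_l\rangle/(2\tilde T_{jl})$ then satisfy

$$\dot Z_{jl}=-(\omega_j+\omega_l)Z_{jl}+1. \tag{1}$$

For $d=2$ and $\omega_{1,2}=k\pm u$, these are the equations of Ref. [7]. The temperatures have dropped out, so our results hold for arbitrarily small temperature differences.

Constant stiffnesses $a_j>0$ produce a NESS described by the positive semidefinite Cauchy matrix

$$C(a)_{jl}=\frac1{a_j+a_l}=\int_0^\infty e^{-a_jt}e^{-a_lt}\,dt .$$

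We want to connect $C(a)$ with $C(b)$. Unless otherwise stated the target is non-degenerate, and the modes are labelled so that $0<b_1<\dots<b_d$. Then $C(b)$ is positive definite, and the relaxation time of the target is

$$t_{\rm R}=\frac1{2b_1}.$$

No ordering or distinctness is required of the $a_j$. We write $X\preceq Y$ when $Y-X$ is positive semidefinite.

## III. Speed limits for the many-mode gyrator

For a protocol of duration $t_f$, define

$$v_j(t)=\exp\Big(-\int_t^{t_f}\omega_j(t')\,dt'\Big),\qquad D_j=v_j(0),\qquad D=\operatorname{diag}(D_j).$$

Integration of Eq. (1) gives

$$Z(t_f)=DZ(0)D+\int_0^{t_f}\mathbf v\mathbf v^{\mathsf T}dt. \tag{2}$$

Conversely, any positive, non-decreasing Lipschitz functions with $v_j(t_f)=1$ arise from bounded controls $\omega_j=\dot v_j/v_j\ge0$.

The integral in Eq. (2) is positive semidefinite. Hence every connection satisfies

$$DC(a)D\preceq C(b). \tag{3}$$

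This explains why degenerate targets are set aside. If $b_j=b_l$ and $a_j\ne a_l$, the corresponding $2\times2$ block is singular on the right and positive definite on the left. No finite-time connection exists then, even with repulsive potentials. This extends the inaccessibility of uncoupled states reported in Ref. [7].

Define the *memory* of the connection by

$$\mathcal M=\max\Big\{\frac{b_1}{a_1}D_1^2:\ D\text{ diagonal},\ D_j\ge0,\ DC(a)D\preceq C(b)\Big\}. \tag{4}$$

It bounds the fraction of the final variance of the slowest mode that can be inherited from the initial state.

The constraint is equivalent to $\|C(a)^{1/2}DC(b)^{-1/2}\|\le1$. The feasible set is therefore convex and contains small multiples of the identity, so matrices with all $D_j>0$ are dense in it. The diagonal of Eq. (3) gives $D_j^2\le a_j/b_j$. Thus $0<\mathcal M\le1$, and $\mathcal M$ can be computed by semidefinite programming.

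If $\omega_1\ge0$, then $v_1\le1$, and the $(1,1)$ entry of Eq. (2) yields

$$t_f\ge(1-\mathcal M)\,t_{\rm R}. \tag{5}$$

If $\omega_1\le\omega_{\max}$, then $D_1\ge e^{-\omega_{\max}t_f}$, and so

$$t_f\ge\frac1{2\omega_{\max}}\ln\frac{b_1}{a_1\mathcal M}. \tag{6}$$

Neither speed limit places any restriction on the controls of the other modes.

## IV. The minimum-time problem. Main results

### A. Control set. Positive-real functions

Let $t_*(\omega_{\max})$ be the infimum of the connection times over measurable controls with $0\le\omega_j(t)\le\omega_{\max}$. Let $t_*(\infty)$ be the infimum over all bounded non-negative controls. For $d=2$, the latter corresponds to the infinite-compression limit of Ref. [7].

At equal temperatures only the variances have to be steered, and the uncapped minimum time is

$$t_{\rm eq}=\max_j\Big(\frac1{2b_j}-\frac1{2a_j}\Big)_+ .$$

Since $\dot Z_{jj}\le1$, we always have $t_*(\infty)\ge t_{\rm eq}$.

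A function is *positive-real* if it is holomorphic with positive real part on $\operatorname{Re}x>0$, and real for $x>0$. We use the same term for its restriction to an interval. Examples are $x+1$, $1/x$, $\sqrt x$ and $\ln(1+x)$. The functions $x-1$ and $x^2$ are not positive-real on any interval.

Pick's theorem [15] states that a positive-real function with $\phi(b_j)=a_j$ for all $j$ exists if and only if the matrix

$$\Pi_{jl}=\frac{a_j+a_l}{b_j+b_l}=\frac{\langle q_jq_l\rangle_{\rm target}}{\langle q_jq_l\rangle_{\rm initial}} \tag{7}$$

is positive semidefinite. Reality on the positive axis is obtained by averaging an interpolant $\phi(x)$ with $\overline{\phi(\bar x)}$.

To let $d$ grow, fix a band $[\beta,\beta']$ with $0<\beta<\beta'$. A family of target spectra in this band, one for each $d\geq2$, is *regular* if there is a constant $\kappa$ such that

- **(R1)** every subinterval of the band of length $\kappa/d$ contains some $b_j$;
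- **(R2)** $|b_j-b_l|\ge(j-l)^2/(\kappa d^2)$ for all $j,l$.

Equally spaced spectra are regular, and so are those of harmonic chains.

### B. Main results

The first result says that the speed limit (5) captures the attainable saving up to a factor independent of $d$.

**Theorem 1.** *For each $\Lambda>1$ there is $c(\Lambda)>0$ such that, for every $d$ and every non-degenerate target with all $a_j,b_j\le\Lambda b_1$,*

$$c(\Lambda)\,\mathcal M\ \le\ 1-\frac{t_*(\infty)}{t_{\rm R}}\ \le\ \mathcal M .$$

*In particular, every non-degenerate target can be reached exactly, from every NESS, in less than $t_{\rm R}$.*

For $d=2$ and $u_f\neq0$ this gives $t_*(\infty)<1/[2(k_f-|u_f|)]$. The divergence $t_f\propto u_f^{-2}$ found in Ref. [7] is thus a property of three-bang protocols, whose global optimality was left open there.

Our central result is the following dichotomy.

**Theorem 2.** *Take a regular family of targets in $[\beta,\beta']$, and let $a_j=\phi(b_j)$ with $\phi:[\beta,\beta']\to(0,\infty)$ continuous. Fix a finite $\omega_{\max}>\max(\beta',\max\phi)$. There are constants $c,c'>0$, independent of $d$, with the following properties.*

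*(i) If $\phi$ is positive-real, then for all $d$*

$$t_*(\omega_{\max})\le c',\qquad t_*(\infty)\le(1-c)\,t_{\rm R}.$$

*(ii) If $\phi$ is not positive-real, then for all large $d$*

$$c\,d\le t_*(\omega_{\max})\le c'd,\qquad e^{-c'd}\le1-\frac{t_*(\infty)}{t_{\rm R}}\le e^{-cd}.$$

For narrow bands we also find the time in the positive-real case. Steering the correlations then costs asymptotically nothing.

**Theorem 3.** *For each $\varepsilon\in(0,1]$ there is $\Lambda_\varepsilon>1$ such that, for every $d$ and every non-degenerate target with $b_d\le\Lambda_\varepsilon b_1$ and $\Pi\succeq0$,*

$$t_{\rm eq}\le t_*(\infty)\le t_{\rm eq}+\varepsilon\,t_{\rm R}.$$

## V. Constructing protocols for any number of modes

Introduce the variables

$$z_j=\frac{b_j-b_1}{b_j+b_1}\in[0,1),\qquad w_j=\frac{a_j-a_1}{a_j+a_1}\in(-1,1),$$

so that $z_1=w_1=0$ and

$$C(b)_{jl}=\frac{(1-z_j)(1-z_l)}{2b_1(1-z_jz_l)},\qquad C(a)_{jl}=\frac{(1-w_j)(1-w_l)}{2a_1(1-w_jw_l)}. \tag{8}$$

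The next lemma is a converse to Eq. (3). If the inequality holds with enough margin, a protocol exists, with bounds that do not involve $d$.

**Lemma 1.** *Let $\rho,\lambda\in(0,1)$, $P,\mu>0$ and $\varepsilon\in(0,1]$. There are numbers $\lambda_0(\rho)$ and $\rho_0(\lambda,P,\varepsilon)$ in $(0,\frac12]$, and $\Omega(\rho,\lambda,P,\mu,\varepsilon)<\infty$, with the following property.*

*Suppose that $z_d\le\rho$, that $Z_0\succeq0$, and that*

$$DZ_0D\preceq\lambda^2C(b),\qquad D_j=(1-z_j)\,p(z_j)\ge\mu,$$

*where $p(z)=\sum_{n\ge0}p_nz^n$ has real coefficients with $|p_n|\le P$. Suppose also that one of the following holds:*

- *(A) $\lambda\le\lambda_0$, and $D_j\le\lambda$ for all $j$;*
- *(B) $\rho\le\rho_0$, and $D_1\le\lambda$.*

*Then a protocol with $0\le\omega_j\le\Omega/t_{\rm R}$ takes $Z_0$ to $C(b)$ in a time at most*

$$(1+\varepsilon)\,t_{\rm R}-D_1^2(Z_0)_{11}.$$

The proof is in Appendix A. It builds a single function $v(z,t)$ as a power series in $z$, so that all the moment conditions become one condition on the Gram matrix of its coefficients.

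*Proof of Theorem 1.* The right inequality is Eq. (5). For the left one, put $\rho=(\Lambda-1)/(\Lambda+1)$ and $\lambda=\lambda_0(\rho)$. Let $\hat D$ be feasible in Eq. (4), with positive entries, and set $D=\lambda\Lambda^{-1/2}\hat D$.

Since $\hat D_j^2\le a_j/b_j\le\Lambda$, case (A) applies with $Z_0=C(a)$ and an interpolating polynomial $p$. Letting $\varepsilon\to0$ and optimising over $\hat D$ gives $t_*(\infty)\le(1-\lambda^2\mathcal M/\Lambda)\,t_{\rm R}$. ∎

A protocol that exceeds the cap can be slowed down.

**Lemma 2.** *Let all $a_j,b_j<\omega_{\max}$ and $\nu\ge1$. If a connection of duration $t_1$ exists with $0\le\omega_j\le\nu\omega_{\max}$, then*

$$t_*(\omega_{\max})\le\nu t_1+\frac{\nu-1}2\Big(\frac1{\min_ja_j}+\frac1{\omega_{\max}-b_d}\Big).$$

*Proof.* The matrix $Z=\alpha(t)C(a)$ solves Eq. (1) with $\omega_j=(a_j-\dot\alpha/2)/\alpha$, and likewise with $b$ in place of $a$. First raise $\alpha$ from $1$ to $\nu$ at the rate $2\min_ja_j$. Next apply the given protocol in the rescaled form $\omega_j(t/\nu)/\nu$, which takes $\nu C(a)$ to $\nu C(b)$. Finally lower $\alpha$ from $\nu$ to $1$ at the rate $2(\omega_{\max}-b_d)$. All three stages are admissible. ∎

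## VI. Minimum connection time as a function of the number of modes

In the proof of Theorem 2 we set $\Lambda=\max(\beta',\max\phi)/\beta$, $\rho=(\Lambda-1)/(\Lambda+1)$ and $\lambda=\lambda_0(\rho)$.

### A. Positive-real connections

Suppose that $a_j=\phi(b_j)$ with $\phi$ positive-real. Then

$$\psi(z)=\frac{\phi(x)-a_1}{\phi(x)+a_1},\qquad x=b_1\frac{1+z}{1-z},$$

maps the unit disc into itself, has real Taylor coefficients, and satisfies $\psi(0)=0$ and $\psi(z_j)=w_j$.

By Littlewood's subordination theorem [16], $f\mapsto f\circ\psi$ is a contraction of the Hardy space $H^2$. Its adjoint sends the reproducing kernel at $z_j$ to the reproducing kernel at $w_j$. Therefore

$$\Big[\frac1{1-w_jw_l}\Big]\preceq\Big[\frac1{1-z_jz_l}\Big].$$

By Eq. (8), the matrix with entries

$$\hat D_j=\sqrt{\frac{a_1}{b_1}}\ \frac{1-z_j}{1-w_j} \tag{9}$$

is feasible in Eq. (4). Hence $\mathcal M=1$.

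Any positive multiple $D$ of $\hat D$ has the form required in Lemma 1, with

$$p=\frac{D_1}{1-\psi}=\frac{D_1}2\Big(1+\frac{1+\psi}{1-\psi}\Big).$$

Carathéodory's inequality states that a holomorphic function on the disc with positive real part and value $1$ at the origin has Taylor coefficients bounded by $2$. Thus $|p_n|\le D_1$, and we may take $P=1$ whenever $D_1\le1$.

*Proof of Theorem 2(i).* The uncapped bound follows from Theorem 1 and $\mathcal M=1$. For the capped bound, apply case (A) with $D=\lambda\Lambda^{-1/2}\hat D$ and $P=\varepsilon=1$. Since

$$\hat D_j\ge\tfrac12(1-\rho)\sqrt{\min\phi/\beta'},$$

we can choose $\mu$ independently of $d$. The resulting protocol lasts at most $1/\beta$, and its stiffnesses are bounded independently of $d$. Lemma 2 completes the proof. ∎

*Proof of Theorem 3.* Pick's theorem supplies a positive-real interpolant, so Eq. (9) is available. In this proof take

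$$\lambda^2=1-\varepsilon/2,\qquad m=\min(1,b_1/a_1),\qquad D=\lambda\sqrt m\,\hat D.$$

Then $D_1\le\lambda$. Case (B), with $P=1$ and tolerance $\varepsilon/2$, applies as soon as $z_d$ is below a threshold depending only on $\varepsilon$. It gives

$$t_*(\infty)\le(1+\varepsilon/2-\lambda^2m)\,t_{\rm R}\le(1-m)\,t_{\rm R}+\varepsilon t_{\rm R}.$$

Finally, $(1-m)t_{\rm R}$ is the $j=1$ term in the definition of $t_{\rm eq}$. ∎

### B. All other connections

Outside the positive-real class, almost nothing of the initial state of the slowest mode can be kept.

**Lemma 3.** *Assume (R1), and let $a_j=\phi(b_j)$ with $\phi$ continuous and positive, but not positive-real. Then there is $c>0$ such that $\mathcal M\le e^{-cd}$ for all large $d$.*

This is proved in Appendix B. Together with Sec. VI A, it also shows that $\phi$ is positive-real exactly when $\Pi\succeq0$ for every $d$.

*Proof of Theorem 2(ii).* Both lower bounds on the time follow by inserting Lemma 3 into Eqs. (5) and (6).

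For the upper bounds, Cauchy's determinant formula gives

$$(C(b)^{-1})_{jj}=2b_j\prod_{l\ne j}\Big(\frac{b_j+b_l}{b_j-b_l}\Big)^2 .$$

Moreover,

$$\prod_{l\ne j}\frac{|j-l|}d\ge\frac{(d-1)!}{(2d)^{d-1}}\ge(2e)^{-d}.$$

By (R2), the trace of $C(b)^{-1}$ is therefore at most exponential in $d$. For some $c_1>0$ we obtain

$$C(b)\succeq e^{-c_1d}I,\qquad C(a)\preceq\frac d{2\min\phi}\,I, \tag{10}$$

where the second bound also follows from the trace. Taking $D$ proportional to the identity in Eq. (4) shows that $\mathcal M\ge e^{-c_2d}$ for some $c_2$. Theorem 1 then gives the remaining uncapped bound.

For the capped bound, first hold $\omega_j=b_j$ for a time $t_0$. By Eqs. (2) and (10), the resulting state satisfies

$$0\preceq Z_0\preceq C(b)+\frac{d\,e^{-2\beta t_0}}{2\min\phi}\,I\preceq2C(b)$$

for a suitable $t_0=O(d)$. Now apply case (A) with $D_j=p_n=\lambda/2$ and $\varepsilon=1$. The whole connection lasts at most $t_0+1/\beta$, with stiffnesses bounded independently of $d$. Lemma 2 completes the proof. ∎

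The obstruction does not come from demanding infinite precision.

**Corollary.** *In the setting of Theorem 2(ii), fix a deadline $\bar t$. Assume either that $0\le\omega_j\le\omega_{\max}$, or that $\omega_j\ge0$ and $\bar t<1/(2\beta)$. There is $\varepsilon>0$ such that, for all large $d$, every protocol starting from $C(a)$ with $t_f\le\bar t$ has*

$$\max_{j,l}|Z_{jl}(t_f)-C(b)_{jl}|\ge\varepsilon .$$

*Proof.* Otherwise the error tends to zero along a sequence with $d\to\infty$. As in Sec. III, either assumption gives $D_1\ge\mu>0$ eventually.

Fix $m$ equally spaced points $\beta=x_1<\dots<x_m=\beta'$. Choose target stiffnesses converging to them, the first being $b_1$. Along a subsequence the corresponding $D_j\in[0,1]$ converge. Equation (2) shows that their limits are feasible in Eq. (4) for the $m$-mode connection from $\phi(x_j)$ to $x_j$. Its memory is thus at least $\mu^2\beta/\phi(\beta)$ for every $m$, contradicting Lemma 3. ∎

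### C. A harmonic chain heated at one end

Let $\mathbb K$ be tridiagonal in the initial and target states, with diagonal entries $k$ and off-diagonal entries $u$, where $k>2|u|$. The first site is at temperature $T_x$ and all others are at $T_y\ne T_x$. For $d=2$ this is the gyrator of Ref. [7].

With $\vartheta_j=\pi j/(d+1)$, the mode stiffnesses are $k+2u\cos\vartheta_j$, up to relabelling, and

$$\tilde T_{jl}=T_y\delta_{jl}+\frac{2(T_x-T_y)}{d+1}\sin\vartheta_j\sin\vartheta_l\ne0 .$$

For $u_f\ne0$ the targets form a regular family in $[k_f-2|u_f|,\,k_f+2|u_f|]$. Indeed, (R1) is immediate, and (R2) follows from $|\cos\vartheta_j-\cos\vartheta_l|\ge2\sin^2[(\vartheta_j-\vartheta_l)/2]$.

The connection $(k_i,u_i)\to(k_f,u_f)$ has

$$\phi(x)=k_i+\frac{u_i}{u_f}(x-k_f).$$

This function is positive-real exactly when its slope and intercept are non-negative, that is, when

$$0\le\frac{u_i/k_i}{u_f/k_f}\le1. \tag{11}$$

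By Theorem 2, Eq. (11) describes precisely the targets that a long chain can reach in bounded time under a cap. At fixed coupling, any decrease of $k$ satisfies it and any increase violates it.

Now remove the cap. Let $d\to\infty$, and then let $u_i,u_f\to0$ at fixed ratio. Theorems 2 and 3 give

$$t_*(\infty)\longrightarrow\begin{cases}\Big(\dfrac1{2k_f}-\dfrac1{2k_i}\Big)_+&\text{if Eq. (11) holds},\\[3mm] \dfrac1{2k_f}&\text{otherwise}.\end{cases} \tag{12}$$

In the first case the convergence is uniform in $d$.

For example, take $k_f=2k_i$ and positive couplings. In this limit the connection is instantaneous if the coupling is at least doubled, and takes a full relaxation time if it is not. At equal temperatures both connections would be instantaneous.

The upper bounds use independent control of the modes, which may require couplings beyond nearest neighbours at intermediate times. The lower bounds also hold if only $k(t)$ and $u(t)$ are available.

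## VII. Summary and discussion

For regular spectra and mode-by-mode control, connections between NESSs of a large gyrator fall into two classes. Positive-real connections can retain a finite part of the initial fluctuations, and take a time independent of $d$. All other connections must erase the initial fluctuations of the slowest mode to exponential accuracy. Under a cap, the erasure takes a time proportional to $d$. Without a cap, rebuilding the erased variance by diffusion takes essentially $t_{\rm R}$.

The criterion gives fast transformations a direction. For positive-real $\phi$, the Schwarz–Pick lemma implies

$$|\ln(a_j/a_l)|\le|\ln(b_j/b_l)|,$$

so the spectrum can only spread on a logarithmic scale. If $\phi$ and its inverse are both positive-real, then $\phi$ is an automorphism of the half-plane preserving the positive axis, and hence is proportional to $x$ or $1/x$. Equilibrium connections have no such restriction.

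Several questions remain open. We have not determined the constants in Theorem 2(ii), nor the limiting time of a general positive-real connection in a wide band. Our protocols come from a fixed-point argument and are not claimed to be exact minimisers. It would also be interesting to know how many additional controls, able to rotate the modes, are needed to remove the obstruction.

## Appendix A: Existence of protocols with bounds independent of $d$

We prove Lemma 1, in units with $t_{\rm R}=1$. Indices in $\ell^2$ start at zero.

### 1. Reduction to a Gram matrix

Put $e(z)=(1-z)(1,z,z^2,\dots)\in\ell^2$. By Eq. (8), $C(b)$ is the Gram matrix of the linearly independent vectors $e(z_j)$. Define a symmetric operator $A$ on their span by

$$\langle e(z_j),Ae(z_l)\rangle=(DZ_0D)_{jl},$$

and extend it by zero on the orthogonal complement. Then $0\preceq A\preceq\lambda^2I$ and $A_{00}=D_1^2(Z_0)_{11}$.

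We shall find $\tau>0$ and functions $g_n$ on $[0,1]$, with supremum and Lipschitz norms polynomially bounded in $n$, such that

$$\tau\int_0^1g_ng_m\,ds=(I-A)_{nm},\qquad g_n(0)=p_n,\qquad g_n(1)=1, \tag{A1}$$

and such that $W(z,s)=\sum_ng_n(s)z^n$ is non-decreasing in $s$ at each $z=z_j$.

The functions $v_j(t)=(1-z_j)W(z_j,t/\tau)$ then rise from $D_j$ to $1$, and

$$\int_0^\tau v_jv_l\,dt=\langle e(z_j),(I-A)e(z_l)\rangle=\big(C(b)-DZ_0D\big)_{jl}.$$

By Eq. (2), they define a connection of duration $\tau$.

### 2. Reference polynomials

Parametrise $s\in[0,1]$ by $\xi\in[-1,1]$ through

$$s(\xi)=\frac1\pi\int_{-1}^{\xi}\sqrt{\frac{1+x}{1-x}}\,dx .$$

The integrand increases, so $s\le2\,ds/d\xi$. Equivalently, $d\xi/ds\le2/s$.

The Chebyshev polynomials of the third kind, $V_n(\cos\vartheta)=\cos[(n+\frac12)\vartheta]/\cos(\vartheta/2)$, are orthonormal for $ds$. They satisfy [17]

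$$|V_n|\le2n+1,\qquad V_n(1)=1,\qquad\sum_nV_n(\xi)z^n=\frac{1-z}{1-2\xi z+z^2}.$$

Define another orthonormal system by $Q_n=V_n$ for $n\ne1,2$, and

$$Q_1=V_1\cos\eta-V_2\sin\eta,\qquad Q_2=V_1\sin\eta+V_2\cos\eta .$$

Put $F(z,\xi)=\sum_nQ_n(\xi)z^n$ for $0\le z\le\rho$.

When $\eta=0$, we have $F(z,-1)\ge(1-\rho)/4$ and $\partial_\xi F\ge(1-\rho)z/8$. The rotation changes these quantities by $O(\eta z)$, and it gives

$$\frac1{1-z}-F(z,1)=(1-\cos\eta)(z+z^2)+z(1-z)\sin\eta .$$

In case (A), we can therefore fix small $\eta>0$ and $\sigma>0$, depending only on $\rho$, such that

$$F(z,-1)\ge3\sigma,\qquad\partial_\xi F\ge2\sigma z,\qquad\frac1{1-z}-F(z,1)\ge2\sigma z. \tag{A2}$$

In this case we also set $\gamma=1$. In case (B), we set $\eta=0$ and $\sigma=1$, and fix $\gamma\in(\lambda,1)$ with $\gamma^{-2}\le1+\varepsilon/2$.

### 3. Polynomials with a prescribed Gram matrix

Let $\delta=\lambda^2(1-\lambda^2)$, and let $\mathcal S$ be the set of real symmetric operators $G$ with $\|G-(I-A)\|\le\delta$. Every $G\in\mathcal S$ satisfies

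$$(1-\lambda^2)^2I\preceq G\preceq2I,\qquad\|G-I\|\le2\lambda^2 .$$

Write the Cholesky factorisation $G=L^{\mathsf T}L$, with $L$ upper triangular and of positive diagonal. Each entry of $L$ is a continuous function of a finite leading block of $G$. Define

$$\tau=G_{00}/\gamma^2,\qquad h_n=\tau^{-1/2}\sum_{m\le n}L_{mn}Q_m,\qquad H(z,\xi)=\sum_nh_n(\xi)z^n .$$

Then $h_0=\gamma$, $(1-\lambda^2)^2\le\tau\le3$ and $\tau\int h_nh_m\,ds=G_{nm}$.

The polynomial $h_n$ has degree at most $n+1$, and $\sum_mL_{mn}^2\le2$. We use the Cauchy–Schwarz inequality and Markov's inequality $\|h'\|_\infty\le(\deg h)^2\|h\|_\infty$ on $[-1,1]$. With an absolute constant $c_0$, they give

$$|h_n|\le\frac{c_0(n+1)^2}{1-\lambda^2},\qquad\Big|\frac{dh_n}{d\xi}\Big|\le\frac{c_0(n+1)^4}{1-\lambda^2}. \tag{A3}$$

We claim that $\lambda_0$ and $\rho_0$ can be chosen so that, for all $G\in\mathcal S$ and each $z=z_j$,

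$$H(z,-1)-p(z)\ge\sigma z,\qquad\partial_\xi H\ge0,\qquad\frac1{1-z}-H(z,1)\ge\sigma z. \tag{A4}$$

*Case (A).* As $\lambda\to0$, each $h_n$ tends to $Q_n$ in $C^1[-1,1]$, uniformly over $\|G-I\|\le2\lambda^2$. Also $h_0=Q_0$, and Eq. (A3) controls the tail of the series. Hence, for sufficiently small $\lambda_0(\rho)$,

$$|H-F|+|\partial_\xi(H-F)|\le\sigma z\qquad(0\le z\le\rho).$$

Require in addition $\lambda_0\le\sigma(1-\rho)$, so that $p(z_j)\le\sigma$. Then Eq. (A4) follows from Eq. (A2).

*Case (B).* For $z\le\frac12$, the three left-hand sides in Eq. (A4) are

$$\gamma-D_1+O(z),\qquad2\tau^{-1/2}L_{11}z+O(z^2),\qquad1-\gamma+O(z),$$

with implied constants depending only on $\lambda$ and $P$. We have $\gamma-D_1\ge\gamma-\lambda>0$. The number $L_{11}^2$ is a Schur complement in the leading $2\times2$ block of $G$, so $L_{11}\ge1-\lambda^2$. Thus Eq. (A4) holds for sufficiently small $\rho_0(\lambda,P,\varepsilon)$.

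### 4. Boundary conditions

For $0<\theta<\frac14$ and an integer $N\ge1$, put $\theta_n=\theta$ if $n\le N$, and $\theta_n=\theta n^{-6}$ otherwise. Let $g_n(s)=h_n(\xi(s))$ on $[\theta_n,1-\theta_n]$. On the two remaining intervals, interpolate linearly to $g_n(0)=p_n$ and $g_n(1)=1$.

Equation (A3) and $d\xi/ds\le2/s$ give

$$|g_n|,\ |h_n|\le K(n+1)^2,\qquad|g_n'|\le K(n+1)^{10}/\theta, \tag{A5}$$

where $K$ depends only on $\lambda$ and $P$.

On $[\theta,1-\theta]$ we have $W=H$, which is non-decreasing by Eq. (A4). On the end intervals the terms with $n\le N$ are linear in $s$. Therefore, almost everywhere,

$$\theta\,\partial_sW=\begin{cases}H(z,\xi(\theta))-p(z)+r,&0<s<\theta,\\[1mm] (1-z)^{-1}-H(z,\xi(1-\theta))+r,&1-\theta<s<1,\end{cases}$$

where in both cases $|r|\le3K\sum_{n>N}(n+1)^{10}z^n$.

Fix $N$ so large that $|r|\le\sigma z$ for $0\le z\le\rho$. By Eq. (A4), each $W(z_j,\cdot)$ is then non-decreasing on $[0,1]$, for every $\theta$ and every $G\in\mathcal S$.

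### 5. Restoring the exact Gram matrix

Let $\Gamma(G)_{nm}=\tau\int g_ng_m\,ds$. Consider the operators $X,Y:\ell^2\to L^2[0,1]$ whose columns are $\sqrt\tau\,h_n$ and $\sqrt\tau\,(g_n-h_n)$, respectively. Then $X^*X=G$ and $(X+Y)^*(X+Y)=\Gamma(G)$.

By Eq. (A5), the squared Hilbert–Schmidt norm of $Y$ is at most

$$24K^2\sum_n(n+1)^4\theta_n=O(\theta).$$

Since $\|X\|\le\sqrt2$, we can fix $\theta$, depending only on $\rho,\lambda,P,\varepsilon$, such that

$$\|\Gamma(G)-G\|\le\min(\delta,\varepsilon/3)\qquad\text{for all }G\in\mathcal S .$$

The map $G\mapsto I-A+G-\Gamma(G)$ therefore sends $\mathcal S$ into itself. The set $\mathcal S$ is convex, and it is compact for entrywise convergence. The map is continuous in that topology, because each entry depends continuously on finitely many entries of $G$.

By the Schauder–Tychonoff theorem, a continuous self-map of a non-empty compact convex set in a locally convex space has a fixed point. At such a point $\Gamma(G)=I-A$, which completes Eq. (A1). The duration satisfies

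$$\tau=G_{00}/\gamma^2\le(1+\varepsilon/2)(1-A_{00}+\varepsilon/3)\le1+\varepsilon-A_{00}.$$

Finally, $v_j\ge\mu$ and Eq. (A5) give

$$0\le\omega_j=\frac{\dot v_j}{v_j}\le\frac{K\sum_n(n+1)^{10}\rho^n}{\mu\,\theta\,(1-\lambda^2)^2}\equiv\Omega .$$

This proves Lemma 1. ∎

## Appendix B: Exponential loss of memory

We prove Lemma 3 by contraposition. Suppose that $\mathcal M\ge e^{-o(d)}$ along a sequence $d\to\infty$. We show that $\phi$ is positive-real.

Here we put $\rho=(\beta'-\beta)/(\beta'+\beta)$, so that $0\le z_j\le\rho$. Fix $R\in(\rho,1)$.

### 1. A family of Hardy functions

Take $D$ optimal in Eq. (4), and put

$$y_j=\sqrt{\frac{b_1}{a_1}}\,D_j\,\frac{1-w_j}{1-z_j}.$$

Then $y_1^2=\mathcal M$. By Eq. (8), the constraint reads

$$\sum_{n\ge0}\big[y_jw_j^n\,y_lw_l^n\big]\preceq\Big[\frac1{1-z_jz_l}\Big].$$

Each summand is positive semidefinite, so each is separately dominated by the right-hand side. That matrix is the Gram matrix of the reproducing kernels of $H^2$ at the $z_j$. The functional sending the $j$th kernel to $y_jw_j^n$ thus has norm at most one. The Riesz representation theorem gives $f_n\in H^2$ with

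$$\|f_n\|\le1,\qquad f_n(z_j)=y_jw_j^n. \tag{B1}$$

The function $f_n^2-f_0f_{2n}$ vanishes at all $d$ points $z_j$, and its $H^1$ norm is at most $2$. Division by the Blaschke product with these zeros preserves that norm. Also, $|f(z)|\le\|f\|_{H^1}/(1-|z|^2)$ for $f\in H^1$ [16]. Consequently, for $|z|\le R$,

$$|f_n^2-f_0f_{2n}|\le\Delta\equiv\frac2{1-R^2}\Big(\frac{R+\rho}{1+R\rho}\Big)^d .$$

The quantity $S(z)=\sup_n|f_n(z)|$ is finite by Eq. (B1), and it obeys $S^2\le|f_0|S+\Delta$. Hence

$$|f_1(z)|\le S(z)\le|f_0(z)|+\sqrt\Delta,\qquad|z|\le R. \tag{B2}$$

Note that $\Delta$ is exponentially small in $d$.

### 2. The set on which $f_0$ is small

Fix $R_1\in(R,1)$, and let $\zeta_1,\dots,\zeta_N$ be the zeros of $f_0$ in $|z|<R_1$, counted with multiplicity. Jensen's formula gives $y_1=f_0(0)\le R_1^N$, so $N=o(d)$. Write

$$f_0(z)=h(z)\prod_{k=1}^N\frac{R_1(z-\zeta_k)}{R_1^2-\bar\zeta_kz}.$$

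In $|z|<R_1$, the function $h$ has no zeros and is bounded by $M_1=(1-R_1^2)^{-1/2}$. Moreover $|h(0)|\ge y_1$. Harnack's inequality for $\ln(M_1/|h|)$ gives $|h|\ge e^{-o(d)}$ on $|z|\le R$. On that disc, the $k$th factor of the product has modulus at least $|z-\zeta_k|/2$.

We use Cartan's lemma in the following form [18]. For a monic polynomial of degree $N\ge1$ and any $\epsilon>0$, the set where its modulus is below $\epsilon^N$ is covered by at most $N$ discs, with radii satisfying

$$\sum_kr_k^{1/2}\le e\sqrt{2\epsilon}.$$

Apply it to $\prod_k(z-\zeta_k)$, with $\epsilon\to0$ so slowly that $N\ln(1/\epsilon)=o(d)$. Let $\mathcal U$ be the union of the closed discs, taken empty if $N=0$. Then $|f_0|\ge e^{-o(d)}$ on the closure of $\{|z|\le R\}\setminus\mathcal U$. By Eq. (B2), the meromorphic function $g=f_1/f_0$ satisfies

$$|g|\le1+o(1) \tag{B3}$$

uniformly on that set. By Eq. (B1), $g(z_j)=w_j$ whenever $z_j\notin\mathcal U$.

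### 3. Passage to the limit

The radii of the discs sum to $o(1)$. We can thus choose $R_d\le R$ with $R_d\to R$ such that the circle $|\zeta|=R_d$ misses $\mathcal U$. Define

$$\psi_d(z)=\frac1{2\pi i}\oint_{|\zeta|=R_d}\frac{g(\zeta)}{\zeta-z}\,d\zeta .$$

By Eq. (B3) and Montel's theorem, a subsequence converges locally uniformly in $|z|<R$ to a holomorphic function $\psi$.

Let $\mathcal U'$ be obtained from $\mathcal U$ by enlarging each radius to $r_k+r_k^{1/2}$. For $z\notin\mathcal U'$ with $|z|<R_d$, apply Cauchy's formula on $\{|\zeta|<R_d\}\setminus\mathcal U$. The inner boundary consists of arcs of the small circles, on which $|g|\le2$ for large $d$. Hence

$$|g(z)-\psi_d(z)|\le\sum_k\frac{2r_k}{r_k^{1/2}}=o(1). \tag{B4}$$

The radii of $\mathcal U'$ also sum to $o(1)$, so every point of $|z|<R$ is a limit of points outside $\mathcal U'$. Equations (B3) and (B4) then give $|\psi|\le1$.

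It remains to identify $\psi$. The maps $x\mapsto(x-b_1)/(x+b_1)$ are uniformly bi-Lipschitz on the band. The preimage of $\mathcal U'$ therefore consists of at most $N=o(d)$ intervals, of total length $o(1)$. Any fixed subinterval $J$ of the band contains an interval that misses this preimage and has length at least

$$\frac{|J|-o(1)}{N+1}>\frac\kappa d$$

for large $d$. By (R1), that interval contains some $b_j$.

Thus every $x\in[\beta,\beta']$ is a limit of target stiffnesses with $z_j\notin\mathcal U'$. At these points $g(z_j)=w_j$. Since $b_1\to\beta$ and $\phi$ is continuous, Eq. (B4) yields

$$\psi\Big(\frac{x-\beta}{x+\beta}\Big)=\frac{\phi(x)-\phi(\beta)}{\phi(x)+\phi(\beta)},\qquad\beta\le x\le\beta'. \tag{B5}$$

The radius $R\in(\rho,1)$ was arbitrary. By Eq. (B5) and the identity theorem, the functions obtained for different $R$ agree. They define a holomorphic $\psi$ on the unit disc with $|\psi|\le1$ and $\psi(0)=0$, so $|\psi|<1$. Solving Eq. (B5) for $\phi$ exhibits it as a holomorphic function with positive real part on the right half-plane. It is real on the band, and hence on the whole positive axis. Therefore $\phi$ is positive-real. ∎
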